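\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\Xev}{\mathcal{X}_{n_{ev}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Chebyshev--Jackson block SS--RR subspaces: $d^{-3}$ convergence,
and a linear degree bound for regular spectra and Gaussian starting blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
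This paper studies the search subspaces of the CJ--SS--RR method of Jia and Liu. The method
computes the $n_{ev}$ eigenpairs of a real symmetric matrix in an interval from $M$ moments, a block
of $\ell$ vectors and a Chebyshev--Jackson (CJ) series of degree $d$. Its convergence theorem covers
at most $M$ distinct eigenvalues, and the bound contains a term of order $d^{-1}$ and, in general,
a term that does not decay with $d$. We prove that, whenever the exact moments deliver the desired
eigenspace, the $k$th search subspace approximates all of it with error $O(d^{-3k})$, and that this
exponent is optimal. We then consider Gaussian starting blocks and eigenvalues of bounded density,
with $\ell$ large compared with the cluster size and with $\log^3(2M)$. If $M\ell$ exceeds $n_{ev}$
by a factor determined by the density, our bound holds with a gap-independent prefactor once $d$ is
proportional to $M$, rather than to $M^2$, divided by the angular width of the interval. An example
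shows that a single pass needs a degree of this order. For fixed $M$ and a fixed interval, any ratio
$M\ell/n_{ev}>1$ suffices when $\ell$ and $d$ are large enough. All the results are for exact
arithmetic.
\end{abstract}

\section{Introduction}

Applications ranging from structural dynamics to electronic structure theory require all the
eigenvalues of a large matrix in a prescribed window. We treat this problem for a symmetric
$A\in\R^{n\times n}$ whose spectrum has been scaled into $[-1,1]$. The desired eigenvalues are the
$n_{ev}$ ones in $[a,b]\subset(-1,1)$, counted with multiplicity, and $\Xev$ is the associated
eigenspace.

The Sakurai--Sugiura method \cite{SS} and its Rayleigh--Ritz variant, the (block) SS--RR method
\cite{IS,ST}, approximate $\Xev$ by means of $M$ contour integral moments applied to a block of $\ell$
vectors. FEAST \cite{Polizzi} uses the zeroth moment alone. Quadrature for these integrals leads to
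shifted linear systems. Jia and Zhang \cite{JZ} avoided such systems for the zeroth moment by using a
Chebyshev--Jackson (CJ) series of degree $d$. Jia and Liu \cite{JL} did so for all the moments, and
obtained the CJ--SS--RR method.

The convergence theorem for this method \cite[Theorems 4.1 and 4.6]{JL} bounds the tangent of the
angle between the search subspace and an eigenvector $x_i$. The bound is an initial tangent times a
factor that, for $M\ge2$, is no smaller than
\begin{equation}\label{eq:old}
 \frac{\varepsilon_i}{2}+\frac{\pi^2(M-1)^2}{2(b-a)(d+2)}+\frac{\pi^6}{\Delta_{\min}^4(d+2)^3}.
\end{equation}
Here $\Delta_{\min}$ is the angular distance from the ends $a,b$ to the nearest eigenvalue on either
side. The number $\varepsilon_i$ is independent of $d$ and is positive for $i\le n_{ev}-\ell$.
The theorem applies only to the $M$ largest distinct eigenvalues in $[a,b]$, while most experiments in
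\cite{JL} compute more than a hundred eigenpairs with $M\le16$. It also leads to a choice of $d$ that
grows like $M^2$ and like $\Delta_{\min}^{-4/3}$.

Jia and Liu have since studied the extraction of eigenpairs \cite{JL2} and restarting in finite
precision \cite{JL3}. The former paper retains the quadratic degree rule, and the latter the
$\Delta_{\min}^{-4}$ estimate. The usual restart \cite{SFT} is a subspace iteration. Its asymptotic
rate is therefore known under a rank assumption on the first subspace, with a prefactor that depends on
that subspace; see Imakura, Du and Sakurai \cite{IDS} and also \cite{JL3}. For exact block Krylov
subspaces with a random start, related prefactors are bounded in terms of eigenvalue gaps in
\cite{CEMMR,MMM,Shao,RSBL}. Those results do not apply directly here, because the CJ moments do not form
a Krylov matrix. Pointwise bounds for other damped expansions of the zeroth moment are given in
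\cite{XNLZ}.

In this paper we bound the error for the whole of $\Xev$. Let $\Sk$ be the search subspace in the $k$th
pass, and let $L=\arccos a-\arccos b$. Let $\Delta_1\le\dots\le\Delta_n$ be the angular distances of the
eigenvalues from $[a,b]$. Our bounds have the form
\begin{equation}\label{eq:new}
 \tan\angle(\Sk,\Xev)\le K\left(\frac{7}{(d+2)\Delta_{r+1}}\right)^{3k},\qquad k=1,2,\dots,
\end{equation}
with $n_{ev}\le r<n$. We prove \eqref{eq:new} in three settings.
\begin{enumerate}
\item For any starting block with which the exact moments deliver $\Xev$, it holds with $r=n_{ev}$ and
an explicit $K$, for $d$ above an explicit threshold (Theorem~\ref{thm:det}). Thus the first two terms
of \eqref{eq:old} disappear.
\item Our main result (Theorem~\ref{thm:main}) concerns a Gaussian starting block and $M\ge2$. Suppose
that the density of the desired eigenvalues is at most $\Gamma$ times its mean, up to clusters of size
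$m$, and that
\[
 \ell\ge(1+\epsilon)\Big(\frac{\pi\Gamma n_{ev}}{2(M-1)}+r-n_{ev}\Big),\qquad
 \ell\ge C\big(m+\log^3(2M)\big),\qquad d+2\ge\frac{CM}{L},
\]
where $C$ depends only on $\epsilon$. Then \eqref{eq:new} holds with high probability, with
$K\le C(1+\sqrt{n/\ell})$. The $r-n_{ev}$ nearest undesired eigenvalues may be arbitrarily close to
$a$ and $b$.
\item Fix $M$, $a$ and $b$, and assume the density condition for the first $r$ eigenvalues. Then the same
conclusion holds for a Gaussian block with $M\ell\ge(1+\epsilon)r$, once $\ell/m$ and $d$ exceed a constant
that is independent of $n$ and $r$ (Theorem~\ref{thm:fixed}).
\end{enumerate}
We also show that the exponent $3k$ is optimal, and that a single pass can require a degree of order $M/L$.

The pointwise rates $d^{-2}$ and $d^{-1}$ that \cite{JL} finds inside $[a,b]$ and at its ends therefore do
not limit the accuracy of the subspace. The reason is that a CJ moment divided by the zeroth one is a
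local average of a polynomial. We only need a certain matrix of such averages to be well conditioned in
some polynomial basis. We verify this with a random matrix theorem of Bandeira, Boedihardjo and van
Handel \cite{BBvH}, combined either with a large sieve argument in the manner of Gallagher
\cite{Gallagher} or with the normalization of Forster \cite{Forster} and Tyler \cite{Tyler}.

Section~\ref{sec:method} recalls the method, and section~\ref{sec:CJ} sharpens the estimates for the CJ
series. Section~\ref{sec:conv} proves the three convergence theorems. Section~\ref{sec:opt} treats
optimality and the choice of $d$, and section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the 2-norm, $\sigma_j(\cdot)$ for the $j$th largest singular value,
$\mathcal R(\cdot)$ for the column space, and $\mathcal P_{M-1}$ for the real polynomials of degree less
than $M$. We assume $d\ge2$ and $1\le n_{ev}<n$, and put
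\[
 N=d+2,\qquad \alpha=\arccos a,\qquad \beta=\arccos b,\qquad L=\alpha-\beta,\qquad
 y(t)=\frac{2t-a-b}{b-a}.
\]
The orthonormal eigenpairs $(\lambda_j,x_j)$ are labeled so that
$\Delta_j=\operatorname{dist}(\arccos\lambda_j,[\beta,\alpha])$ is nondecreasing. Hence $\Delta_j=0$ exactly
for $j\le n_{ev}$. The angle $\angle(\mathcal S,\mathcal X)$ is the maximum of $\angle(\mathcal S,x)$ over the
nonzero $x\in\mathcal X$. A matrix or vector is called Gaussian if its entries are independent standard
normal variables.

\section{The block SS--RR and CJ--SS--RR methods}\label{sec:method}

Let $h$ equal $1$ on $(a,b)$, $1/2$ at $a$ and $b$, and $0$ elsewhere. Given $V\in\R^{n\times\ell}$ and a
basis $p_0,\dots,p_{M-1}$ of $\mathcal P_{M-1}$, the exact moment matrix is
\[
 \widehat S=\big(p_0(A)h(A)V,\dots,p_{M-1}(A)h(A)V\big).
\]
Its columns lie in $\Xev$. So the exact block SS--RR method, which projects $A$ onto $\mathcal R(\widehat S)$,
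finds all the desired eigenpairs if and only if $\rank(\widehat S)=n_{ev}$. This requires $M\ell\ge n_{ev}$.

The CJ--SS--RR method \cite{JL} replaces $ph$ by the polynomial
\[
 F_d(p)(t)=\frac{c_0}{2}+\sum_{j=1}^d\rho_{j,d}\,c_jT_j(t),\qquad
 c_j=\frac2\pi\int_a^b\frac{p(t)T_j(t)}{\sqrt{1-t^2}}\dd t.
\]
Here $T_j$ is the Chebyshev polynomial of the first kind, and
\[
 \rho_{j,d}=\frac{\sin((j+1)\omega)}{N\sin\omega}+\Big(1-\frac{j+1}{N}\Big)\cos(j\omega),\qquad
 \omega=\frac\pi N.
\]
The first pass forms $S=(F_d(p_0)(A)V,\dots,F_d(p_{M-1})(A)V)$ with $d\ell$ matrix-vector products. Each
restart multiplies the starting block by $P=F_d(1)(A)$. Since polynomials in $A$ commute, the search
subspace in the $k$th pass is
\[
 \Sk=\mathcal R(P^{k-1}S),\qquad k=1,2,\dots.
\]
Because $F_d$ is linear, $\Sk$ does not depend on the basis $p_0,\dots,p_{M-1}$. We may therefore choose the
basis to suit the proof without altering the method.

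\section{The CJ series expansion}\label{sec:CJ}

We start from the convolution formula in \cite[Lemma 3.1 and Proposition 3.2]{JL}; see also
\cite[section 1.1.2]{Rivlin}. It reads
\[
 F_d(p)(\cos\theta)=\int_{-\pi}^{\pi}(ph)(\cos(\theta+\phi))\,U(\phi)\dd\phi,\qquad
 U(\phi)=\frac1{\pi N}\Big|\sum_{j=1}^{N-1}\sin(j\omega)\mathrm e^{\mathrm ij\phi}\Big|^2,
\]
and $U$ is an even probability density on $[-\pi,\pi]$. The identity
\[
 \sum_{j=1}^{N-1}\sin(j\omega)z^j=\frac{z(1+z^N)\sin\omega}{1-2z\cos\omega+z^2}
\]
gives the classical Fej\'er--Korovkin form
\begin{equation}\label{eq:kernel}
 U(\phi)=\frac{\sin^2\omega}{\pi N}\,\frac{\cos^2(N\phi/2)}{(\cos\omega-\cos\phi)^2}.
\end{equation}
Let $\xi$ have the density $U$. For $\theta\in[0,\pi]$ put $\Theta=\arccos(\cos(\theta+\xi))$. Then
$|\Theta-\theta|\le|\xi|$ and
\begin{equation}\label{eq:prob}
 F_d(p)(\cos\theta)=\E\big[p(\cos\Theta)\mathbf 1_{\{\beta\le\Theta\le\alpha\}}\big]
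 =\int_\beta^\alpha p(\cos\phi)\big(U(\phi-\theta)+U(\phi+\theta)\big)\dd\phi .
\end{equation}

\begin{lemma}\label{lem:tail}
For every $\Delta>0$, we have $\Prob(|\xi|\ge\Delta)\le\big(5/(N\Delta)\big)^3$.
\end{lemma}

\begin{proof}
We may assume $5/N\le\Delta\le\pi$. The quotient
\[
 \frac{\cos\omega-\cos\phi}{\phi^2-\omega^2}
 =\frac12\cdot\frac{\sin((\phi+\omega)/2)}{(\phi+\omega)/2}\cdot\frac{\sin((\phi-\omega)/2)}{(\phi-\omega)/2}
\]
decreases on $(\omega,\pi]$, so it is at least $(1+\cos\omega)/(\pi^2-\omega^2)$ there. The partial fraction
expansion of the tangent gives
\[
 \frac{\sin\omega}{1+\cos\omega}=\tan\frac\omega2=\sum_{j\ge1}\frac{4\omega}{(2j-1)^2\pi^2-\omega^2}
 \le\frac{\pi^2\omega}{2(\pi^2-\omega^2)}.
\]
Hence \eqref{eq:kernel} yields $U(\phi)\le\pi^5/(4N^3(\phi^2-\omega^2)^2)$ on $(\omega,\pi]$. Expand this in
powers of $\omega^2/\phi^2$ and integrate over $[\Delta,\infty)$. Since $\omega^2/\Delta^2<2/5$,
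\[
 \Prob(|\xi|\ge\Delta)\le\frac{\pi^5}{2(N\Delta)^3}\sum_{j\ge0}\frac{j+1}{2j+3}\Big(\frac25\Big)^j
 \le\frac{\pi^5}{3(N\Delta)^3}<\frac{125}{(N\Delta)^3}.\qedhere
\]
\end{proof}

We now describe $F_d(p)$ outside the interval.

\begin{theorem}\label{thm:outside}
Let $p\ne0$ be a real polynomial. For $\theta\in[0,\pi]\setminus[\beta,\alpha]$, let $\Delta_\theta$ be the
distance from $\theta$ to $[\beta,\alpha]$. Then
\begin{equation}\label{eq:outside}
 |F_d(p)(\cos\theta)|\le\Big(\frac5{N\Delta_\theta}\Big)^3\max_{[a,b]}|p|.
\end{equation}
Uniformly on compact subsets of $[0,\pi]\setminus[\beta,\alpha]$,
\begin{equation}\label{eq:limit}
 \lim_{d\to\infty}N^3F_d(p)(\cos\theta)=G_p(\theta):=\frac\pi8\int_\beta^\alpha p(\cos\phi)
 \Big(\csc^4\frac{\phi-\theta}2+\csc^4\frac{\phi+\theta}2\Big)\dd\phi.
\end{equation}
On each of $(0,\beta)$ and $(\alpha,\pi)$, the function $G_p$ is analytic and not identically zero. Moreover,
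$G_1>0$, and $\Delta_\theta^3G_1(\theta)\to2\pi/3$ as $\Delta_\theta\to0$.
\end{theorem}

\begin{proof}
The event $\Theta\in[\beta,\alpha]$ forces $|\xi|\ge\Delta_\theta$. So \eqref{eq:outside} follows from
\eqref{eq:prob} and Lemma~\ref{lem:tail}. By \eqref{eq:kernel},
\[
 N^3U(\phi)=\frac\pi8\csc^4\Big(\frac\phi2\Big)(1+\cos N\phi)+O(N^{-2})
\]
uniformly for $\phi$ bounded away from $2\pi\mathbb Z$. Insert this into \eqref{eq:prob}. One integration by
parts shows that the oscillatory terms contribute $O(N^{-1})$, which proves \eqref{eq:limit}. The analyticity of
$G_p$ and the positivity of $G_1$ are clear from the integral.

Write $p(\cos(\beta+x))=c\,x^\nu+O(x^{\nu+1})$ with $c\ne0$ and $\nu\ge0$. For $0<\phi-\theta\le\pi$,
\[
 \partial_\theta^\nu\csc^4\frac{\phi-\theta}2=\frac{16(\nu+3)!}{6}(\phi-\theta)^{-4-\nu}
 +O\big((\phi-\theta)^{-2-\nu}\big).
\]
We also have $\int_0^\infty x^\nu(x+\Delta)^{-4-\nu}\dd x=2\,\nu!\,\Delta^{-3}/(\nu+3)!$. The term with
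$\phi+\theta$ in \eqref{eq:limit} is smooth near $\theta=\beta$. Therefore
\[
 G_p^{(\nu)}(\theta)=\frac{2\pi}3\,\nu!\,c\,\Delta_\theta^{-3}+O(\Delta_\theta^{-2})
 \qquad\text{as }\theta\uparrow\beta.
\]
The same computation applies as $\theta\downarrow\alpha$. This proves the remaining assertions.
\end{proof}

\begin{remark}
The proofs of \cite[Theorems 3.3, 3.5 and 3.6]{JL} bound the tail of $U$ by $\pi^6/(2\Delta^4N^3)$.
Lemma~\ref{lem:tail} can be used there instead, and its bound is smaller for all $\Delta\le\pi$. The last
assertion of Theorem~\ref{thm:outside} shows that the power $\Delta^{-3}$ is the correct one.
\end{remark}

Inside the interval we do not compare $F_d(p)$ with $p$. We write it as an average instead.

\begin{lemma}\label{lem:avg}
For $t\in[-1,1]$, the number $\gamma(t)=F_d(1)(t)$ lies in $(0,1]$. There is a random variable
$Y_t\in[-1,1]$ such that
\begin{equation}\label{eq:avg}
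 F_d(q\circ y)(t)=\gamma(t)\,\E\,q(Y_t)\qquad\text{for every polynomial }q.
\end{equation}
Put $\delta=27/(NL)$. If $NL\ge20$ and $t\in[a,b]$, then $\gamma(t)\ge7/16$ and
\begin{equation}\label{eq:loc}
 \Prob(|Y_t-y(t)|\ge x)\le(\delta/x)^3\quad(x>0),\qquad \E|Y_t-y(t)|\le\tfrac32\delta,\qquad
 \E|Y_t-y(t)|^2\le3\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\cos\theta$. By \eqref{eq:prob}, $\gamma(t)=\Prob(\beta\le\Theta\le\alpha)$. This is positive because $U$
has finitely many zeros. Let $Y_t$ have the law of $y(\cos\Theta)$ conditioned on $\beta\le\Theta\le\alpha$. Then
\eqref{eq:avg} holds.

If $\theta\in[\beta,\alpha]$, one of $[\theta-L/2,\theta]$ and $[\theta,\theta+L/2]$ lies in $[\beta,\alpha]$. So
Lemma~\ref{lem:tail} gives $\gamma(t)\ge\frac12(1-(10/(NL))^3)\ge7/16$. By the concavity of the sine,
$b-a=\int_\beta^\alpha\sin\phi\dd\phi\ge\frac L2\max_{[\beta,\alpha]}\sin$. Hence $\phi\mapsto y(\cos\phi)$ is
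$(4/L)$-Lipschitz on $[\beta,\alpha]$, and
\[
 \Prob(|Y_t-y(t)|\ge x)\le\frac{16}7\,\Prob\Big(|\xi|\ge\frac{Lx}4\Big)
 \le\frac{16}7\Big(\frac{20}{NLx}\Big)^3\le\Big(\frac\delta x\Big)^3.
\]
The two moment bounds follow by integrating the tail bound $\min\{1,(\delta/x)^3\}$.
\end{proof}

\section{The search subspaces and their convergence}\label{sec:conv}

By a \emph{basis} we now mean a column vector $\Phi(y)$ of $M$ polynomials that span $\mathcal P_{M-1}$. The
Chebyshev basis is $\Psi=(T_0,\dots,T_{M-1})^T$. Given $\Phi$, put
\[
 \gamma_j=\gamma(\lambda_j),\qquad y_j=y(\lambda_j),\qquad f_j=\E\,\Phi(Y_{\lambda_j})\in\R^M,\qquad
 g_j=V^Tx_j\in\R^\ell .
\]
Each $f_j$ is nonzero, since a combination of the entries of $\Phi$ equals $1$. By \eqref{eq:avg},
\begin{equation}\label{eq:rep}
 \Sk=\Big\{\sum_{j=1}^n\gamma_j^k\,\big((f_j\otimes g_j)^Tc\big)\,x_j\ :\ c\in\R^{M\ell}\Big\}.
\end{equation}
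We shall use the following inequality. If $u_j\in\R^M$ and $W$ has the rows $w_j^T$, $w_j\in\R^\ell$, then
\begin{equation}\label{eq:schur}
 \sum_j\big((u_j\otimes w_j)^Tc\big)^2\le\max_j\|u_j\|^2\,\|W\|^2\|c\|^2.
\end{equation}
To see this, reshape $c$ into an $M\times\ell$ matrix $E$. Then $(u_j\otimes w_j)^Tc=u_j^TEw_j$, and
$\sum_j\|Ew_j\|^2\le\|W\|^2\|E\|_F^2$.

\subsection{An arbitrary starting block}

The next lemma is the usual argument for subspace iteration (cf.\ \cite{HMT,IDS}), applied to \eqref{eq:rep}.

\begin{lemma}\label{lem:basic}
Let $NL\ge20$ and $n_{ev}\le r<n$. Suppose that for each $z\in\R^{n_{ev}}$ there is a $c$ with
$\|c\|\le K_0\|z\|$ and
\[
 (f_j\otimes g_j)^Tc=z_j\quad(j\le n_{ev}),\qquad (f_j\otimes g_j)^Tc=0\quad(n_{ev}<j\le r).
\]
Let $W$ have the rows $(\Delta_{r+1}/\Delta_j)^3g_j^T$, $j>r$. Then for all $k\ge1$,
\[
 \tan\angle(\Sk,\Xev)\le K_0\,\|W\|\max_j\|f_j\|\,\Big(\frac7{N\Delta_{r+1}}\Big)^{3k}.
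\]
\end{lemma}

\begin{proof}
Let $x\in\Xev$ be a unit vector, and take $z_j=\gamma_j^{-k}x_j^Tx$. By Lemma~\ref{lem:avg}, the corresponding
$c$ satisfies $\|c\|\le K_0(16/7)^k$. It gives in \eqref{eq:rep} a vector $x+e\in\Sk$, where $e$ is the sum over
$j>r$ and is orthogonal to $x$. Thus $\tan\angle(\Sk,x)\le\|e\|$. For $j>r$, \eqref{eq:outside} gives
\[
 \gamma_j^k\le\Big(\frac5{N\Delta_{r+1}}\Big)^{3k}\Big(\frac{\Delta_{r+1}}{\Delta_j}\Big)^3.
\]
Now bound $\|e\|$ by \eqref{eq:schur}, and use $5^3\cdot16/7<7^3$.
\end{proof}

Let $\widehat Z\in\R^{n_{ev}\times M\ell}$ have the rows $(\Psi(y_i)\otimes g_i)^T$, $i\le n_{ev}$. In the
Chebyshev basis, $\widehat S=(x_1,\dots,x_{n_{ev}})\diag(h(\lambda_i))\widehat Z$. So $\widehat Z$ and
$\widehat S$ have the same rank.

\begin{theorem}\label{thm:det}
Suppose that $\rank(\widehat S)=n_{ev}$, and put $\kappa=\sqrt M\,\|V\|/\sigma_{n_{ev}}(\widehat Z)$. If
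$N\ge37M^2\kappa/L$, then for all $k\ge1$,
\[
 \tan\angle(\Sk,\Xev)\le2\kappa\Big(\frac7{N\Delta_{n_{ev}+1}}\Big)^{3k}.
\]
\end{theorem}

\begin{proof}
Take $\Phi=\Psi$, so that $\|f_j\|\le\sqrt M$. By \eqref{eq:schur}, $\kappa\ge1$, and hence $NL\ge20$. Since
$|T_j'|\le j^2$ on $[-1,1]$, we have $\|\Psi'\|\le M^{5/2}/\sqrt5$ there. So \eqref{eq:loc} gives
\[
 \|f_i-\Psi(y_i)\|\le\frac{M^{5/2}}{\sqrt5}\cdot\frac{81}{2NL}\le\frac{37M^{5/2}}{2NL}\le\frac{\sqrt M}{2\kappa},
 \qquad i\le n_{ev}.
\]
Let $Z$ have the rows $(f_i\otimes g_i)^T$, $i\le n_{ev}$. By \eqref{eq:schur},
$\|Z-\widehat Z\|\le\sigma_{n_{ev}}(\widehat Z)/2$. Lemma~\ref{lem:basic} therefore applies with $r=n_{ev}$,
$K_0=2/\sigma_{n_{ev}}(\widehat Z)$ and $\|W\|\le\|V\|$.
\end{proof}

\begin{remark}
The theorem of \cite{JL} does not assume $\rank(\widehat S)=n_{ev}$, but without this condition even the exact
moments miss part of $\Xev$. Theorem~\ref{thm:det} allows desired eigenvalues at or near $a$ and $b$. Its
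weakness is that $\kappa$ may be large and that the threshold for $d$ is quadratic in $M$. Both features come from
the comparison of $Z$ with $\widehat Z$, which we avoid from now on.
\end{remark}

\subsection{A Gaussian starting block}

We need the following result of Bandeira, Boedihardjo and van Handel \cite[section 2.1]{BBvH}. Let
$H=H_0+\sum_i\zeta_iH_i$, where $H_0$ and the $H_i$ are fixed symmetric matrices of order $D\ge2$ and the
$\zeta_i$ are independent standard normal variables. Let
$H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes\mathsf s_i$, where the $\mathsf s_i$ form a free semicircular family. Put
\[
 \sigma^2=\Big\|\sum_{i\ge1}H_i^2\Big\|,\qquad v^2=\sup_{\|E\|_F\le1}\sum_{i\ge1}|\tr(H_iE)|^2.
\]
Then for $t\ge0$, with probability at least $1-\mathrm e^{-t^2}$, each eigenvalue of $H$ is within
\begin{equation}\label{eq:BBvH}
 C_0\big((v\sigma)^{1/2}(\log D)^{3/4}+vt\big)
\end{equation}
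of the spectrum of $H_{\rm free}$, where $C_0$ is a universal constant. (In \cite{BBvH} the coefficient of $t$ is
a parameter $\sigma_*\le v$.) We deduce the special case that we need.

\begin{lemma}\label{lem:random}
For $0<\eta<1$ there is a constant $C_\eta\ge2$ with the following property. Let $u_1,\dots,u_r\in\R^M$ be unit
vectors with $\|\sum_ju_ju_j^T\|\le(1-\eta)\ell$, and let $\ell\ge C_\eta\log^3(2M)$. Let $Z$ have the rows
$(u_j\otimes g_j)^T$, where the $g_j\in\R^\ell$ are independent and Gaussian. Then
$\sigma_r(Z)\ge\eta\sqrt\ell/4$ with probability at least $1-\mathrm e^{-\ell/C_\eta}$.
\end{lemma}

\begin{proof}
Taking the trace of $\sum_ju_ju_j^T$ shows that $r\le M\ell$. Write $Z=\sum_i\zeta_iZ_i$, where $i=(j,\mu)$,
$\zeta_i$ is the $\mu$th entry of $g_j$, and $Z_i=e_j(u_j\otimes e_\mu)^T$. The $Z_i$ are orthonormal in the
Frobenius inner product, and
\[
 \sum_iZ_iZ_i^T=\ell I_r,\qquad \sum_iZ_i^TZ_i=\Big(\sum_ju_ju_j^T\Big)\otimes I_\ell.
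\]
On the full Fock space we have $\mathsf s_i=\mathsf a_i+\mathsf a_i^*$ with
$\mathsf a_i^*\mathsf a_{i'}=\delta_{ii'}1$. The adjoint of $Z_{\rm free}=\sum_iZ_i\otimes\mathsf s_i$ is
$Z_++Z_-$, where $Z_+=\sum_iZ_i^T\otimes\mathsf a_i$ and $Z_-=\sum_iZ_i^T\otimes\mathsf a_i^*$. The displayed
identities give $Z_+^*Z_+=\ell I$ and $\|Z_-Z_-^*\|\le(1-\eta)\ell$. Since $1-\sqrt{1-\eta}\ge\eta/2$, it follows
that
\[
 Z_{\rm free}Z_{\rm free}^*\succeq s^2I,\qquad s=\eta\sqrt\ell/2.
\]

Consider
\[
 H=\begin{pmatrix}sI_r&Z\\Z^T&0\end{pmatrix},
\]
for which $D\le2M\ell$, $\sigma=\sqrt\ell$ and $v=\sqrt2$. By a Schur complement, a number $\lambda\ne0$ is in the
spectrum of $H$ exactly when $\lambda(\lambda-s)$ is in that of $ZZ^T$. The same holds for $H_{\rm free}$ and
$Z_{\rm free}Z_{\rm free}^*$. Hence $H_{\rm free}$ has no spectrum in $(0,(1+\sqrt5)s/2)$. If $\sigma_r(Z)<s/2$,
then $H$ has an eigenvalue in $[s,(1+\sqrt2)s/2]$, and this eigenvalue is farther than $0.4s$ from the spectrum of
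$H_{\rm free}$.

Take $t=0.2s/(\sqrt2C_0)$ in \eqref{eq:BBvH}. The other term of \eqref{eq:BBvH} is at most $0.2s$ once $\ell$
exceeds a fixed multiple of $\eta^{-4}\log^3(2M\ell)$. This follows from $\ell\ge C_\eta\log^3(2M)$ for large
$C_\eta$. Since $t^2$ is a fixed multiple of $\eta^2\ell$, the lemma follows.
\end{proof}

For $n_{ev}\le r<n$, define the effective number of remaining eigenvalues
\[
 n_r=\sum_{j>r}(\Delta_{r+1}/\Delta_j)^6\le n-r.
\]

\begin{proposition}\label{prop:criterion}
Let $V$ be Gaussian, $NL\ge20$, $n_{ev}\le r<n$, $0<\eta<1$ and $\ell\ge C_\eta\log^3(2M)$. Suppose that some
basis $\Phi$, chosen independently of $V$, satisfies
\begin{equation}\label{eq:criterion}
 \max_{j\le n}\|f_j\|\le B_0\min_{i\le n_{ev}}\|f_i\|,\qquad
 \Big\|\sum_{j\le r}\frac{f_jf_j^T}{\|f_j\|^2}\Big\|\le(1-\eta)\ell.
\end{equation}
Then, with probability at least $1-2\mathrm e^{-\ell/C_\eta}$, we have for all $k\ge1$
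\[
 \tan\angle(\Sk,\Xev)\le\frac{4B_0}\eta\Big(2+\sqrt{\frac{n_r}\ell}\Big)\Big(\frac7{N\Delta_{r+1}}\Big)^{3k}.
\]
\end{proposition}

\begin{proof}
The $g_j$ are independent and Gaussian. On the event of Lemma~\ref{lem:random} for $u_j=f_j/\|f_j\|$, the
hypothesis of Lemma~\ref{lem:basic} holds with $K_0=4/(\eta\sqrt\ell\min_{i\le n_{ev}}\|f_i\|)$.

The matrix $W$ is a diagonal matrix, of norm $1$ and Frobenius norm $\sqrt{n_r}$, times a Gaussian matrix with
$\ell$ columns. So $\E\|W\|\le\sqrt{n_r}+\sqrt\ell$ and $\Prob(\|W\|>\E\|W\|+t)\le\mathrm e^{-t^2/2}$; see
\cite[Propositions 10.1 and 10.3]{HMT}. Take $t=\sqrt\ell$ and apply Lemma~\ref{lem:basic}.
\end{proof}

The condition \eqref{eq:criterion} is deterministic. We verify it under the following assumption, which permits
multiple eigenvalues and arbitrarily small gaps.

\begin{definition}
Let $\Gamma,m\ge1$. The eigenvalues $\lambda_1,\dots,\lambda_r$ are \emph{$(\Gamma,m)$-regular} if each interval
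$I$ contains at most $\Gamma r|I|/(b-a)+m$ of them.
\end{definition}

For example, equally spaced desired eigenvalues running from $a$ to $b$ are $(1,1)$-regular.

\subsection{A degree linear in the moment number}

\begin{theorem}\label{thm:main}
For $0<\epsilon\le1$ there is a constant $C$, depending only on $\epsilon$, with the following property. Let $V$
be Gaussian, $M\ge2$ and $n_{ev}\le r<n$, and let $\lambda_1,\dots,\lambda_{n_{ev}}$ be $(\Gamma,m)$-regular.
Suppose that
\begin{equation}\label{eq:hyp}
 \ell\ge(1+\epsilon)\Big(\frac{\pi\Gamma n_{ev}}{2(M-1)}+r-n_{ev}\Big),\qquad
 \ell\ge C\big(m+\log^3(2M)\big),\qquad N\ge\frac{CM}L.
\end{equation}
Then, with probability at least $1-2\mathrm e^{-\ell/C}$, we have for all $k\ge1$
\begin{equation}\label{eq:main}
 \tan\angle(\Sk,\Xev)\le C\Big(1+\sqrt{\frac{n_r}\ell}\Big)\Big(\frac7{N\Delta_{r+1}}\Big)^{3k}.
\end{equation}
\end{theorem}

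\begin{proof}
The letter $B$ denotes constants that depend only on $\epsilon$ and not on $C$. We take $C\ge20$, so that
Lemma~\ref{lem:avg} applies, and note that $M\delta\le27/C$. Write $Y_i=Y_{\lambda_i}$ and $\rho=\Gamma n_{ev}/2$.

\emph{Step 1: the basis.} We use the Chebyshev polynomials of a slightly larger interval. Their derivatives on
$[-1,1]$ are of order $M$ instead of $M^2$. Put $\vartheta=(1+\epsilon/2)^{-1}$ and $s_0=\sqrt{1-\vartheta^2}$. For
$y\in[-1,1]$ let $\varphi=\arccos(\vartheta y)$, so that $\sin\varphi\ge s_0$, and define
\[
 \Phi(y)=(M-1)^{-1/2}\big(1,\sqrt2\cos\varphi,\dots,\sqrt2\cos((M-1)\varphi)\big)^T.
\]
We claim that on $[-1,1]$
\begin{equation}\label{eq:Phi}
 s_0\le\sin\varphi\le\|\Phi\|^2\le3,\qquad \|\Phi'\|\le\sqrt2M/s_0.
\end{equation}
Only $\sin\varphi\le\|\Phi\|^2$ needs an argument. If $\sin\varphi\le1/(M-1)$, the first entry of $\Phi$ suffices.
Otherwise
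\begin{align*}
 (M-1)(\|\Phi\|^2-\sin\varphi)&=M-\frac12+\frac{\sin((2M-1)\varphi)}{2\sin\varphi}-(M-1)\sin\varphi\\
 &\ge(1-\sin\varphi)\Big(M-1-\frac1{2\sin\varphi}\Big)\ge0.
\end{align*}

Fix a unit vector $c\in\R^M$, and put $q=c^T\Phi$ and $\psi=q^2/\|\Phi\|^2\in[0,1]$. As a cosine polynomial in
$\varphi$, the function $q$ satisfies
\[
 \int_0^\pi q^2\dd\varphi=\frac\pi{M-1},\qquad \int_0^\pi(\partial_\varphi q)^2\dd\varphi\le\pi(M-1).
\]
Since $|\mathrm dy|=\vartheta^{-1}\sin\varphi\,|\mathrm d\varphi|$, \eqref{eq:Phi} gives
\begin{equation}\label{eq:mass}
 \int_{-1}^1\psi\dd y\le\frac{(1+\epsilon/2)\pi}{M-1}.
\end{equation}
We also have $\big|\partial_\varphi\|\Phi\|^2\big|\le M$. Computing the total variation of $\psi$ in the variable
$\varphi$, we get
\begin{equation}\label{eq:TV}
 \int_{-1}^1|\psi'|\dd y\le\frac2{s_0}\int_0^\pi|q\,\partial_\varphi q|\dd\varphi
 +\frac M{s_0^2}\int_0^\pi q^2\dd\varphi\le\frac{4\pi}{s_0^2}.
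\end{equation}

\emph{Step 2: a large sieve inequality.} Let $\mu$ be the sum of the laws of $Y_1,\dots,Y_{n_{ev}}$, and let $I$ be
an interval with ends $z_1\le z_2$. By regularity, at most $\rho|I|+m$ of the $y_i$, $i\le n_{ev}$, lie in
$[z_1,z_2]$. By \eqref{eq:loc}, the indices with $y_i>z_2$ contribute to $\mu(I)$ at most
\[
 \sum_{y_i>z_2}\min\Big\{1,\frac{\delta^3}{(y_i-z_2)^3}\Big\}
 =\int_0^1\#\{i\le n_{ev}:z_2<y_i<z_2+\delta u^{-1/3}\}\dd u\le\frac32\rho\delta+m.
\]
The same bound holds for the indices with $y_i<z_1$. Therefore $\mu(I)\le\rho|I|+3(m+\rho\delta)$.

The set $\{\psi>u\}$ is a union of at most $1+\#\{\psi=u\}$ intervals. Since $\psi$ is piecewise monotone,
$\int_0^1\#\{\psi=u\}\dd u=\int_{-1}^1|\psi'|\dd y$. Apply the bound for $\mu(I)$ to each of these intervals and
integrate over $u$. By \eqref{eq:mass} and \eqref{eq:TV},
\begin{equation}\label{eq:sieve}
 \sum_{i\le n_{ev}}\E\,\psi(Y_i)=\int_0^1\mu\{\psi>u\}\dd u\le\frac{(1+\epsilon/2)\pi\rho}{M-1}+B(m+\rho\delta).
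\end{equation}

\emph{Step 3: verification of \eqref{eq:criterion}.} Let $i\le n_{ev}$. By \eqref{eq:loc} and \eqref{eq:Phi},
\[
 \E\|\Phi(Y_i)-\Phi(y_i)\|^2\le6M^2\delta^2/s_0^2\le B/C^2.
\]
So $\|f_i\|\ge\sqrt{s_0}/2$ for large $C$. Since $\|f_j\|\le\sqrt3$ for all $j$, the first condition in
\eqref{eq:criterion} holds with $B_0=2\sqrt{3/s_0}$. Furthermore,
\[
 \E\|\Phi(Y_i)\|^2\le\|f_i\|^2+\E\|\Phi(Y_i)-\Phi(y_i)\|^2\le(1+B/C)\|f_i\|^2.
\]
The Cauchy--Schwarz inequality gives $(c^Tf_i)^2\le\E\|\Phi(Y_i)\|^2\cdot\E\,\psi(Y_i)$. For $n_{ev}<j\le r$ we
only use $(c^Tf_j)^2\le\|f_j\|^2$. Together with \eqref{eq:sieve}, these bounds yield
\[
 \sum_{j\le r}\frac{(c^Tf_j)^2}{\|f_j\|^2}
 \le\Big(1+\frac BC\Big)\Big(\frac{(1+\epsilon/2)\pi\rho}{M-1}+B(m+\rho\delta)\Big)+r-n_{ev}.
\]
By \eqref{eq:hyp}, $m\le\ell/C$ and $\rho\delta\le M\ell\delta\le27\ell/C$. So the right-hand side is at most
\[
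 \Big(\frac{1+\epsilon/2}{1+\epsilon}+\frac BC\Big)\ell\le\Big(1-\frac\epsilon5\Big)\ell
\]
for large $C$. As $c$ was arbitrary, Proposition~\ref{prop:criterion} applies with $\eta=\epsilon/5$.
\end{proof}

\subsection{A subspace of nearly minimal dimension}

The experiments in \cite{JL} use small values of $M$ and $M\ell\approx1.5n_{ev}$. If the constants may depend on
$M$ and on the interval, then any fixed oversampling ratio suffices. Moreover, nearly every spare dimension then
removes one undesired eigenvalue from the convergence factor.

Put $f(t)=\E\,\Psi(Y_t)$, so that $1\le\|f(t)\|\le\sqrt M$. On $\mathcal O=(-1,1)\setminus\{a,b\}$, define
\[
 \bar f(t)=\begin{cases}\Psi(y(t)),&t\in(a,b),\\[2pt]
 \big(G_{T_j\circ y}(\theta)/G_1(\theta)\big)_{j=0}^{M-1},&t=\cos\theta\notin[a,b].\end{cases}
\]
Theorem~\ref{thm:outside} and Lemma~\ref{lem:avg} give two facts.
\begin{itemize}
\item[(F1)] As $d\to\infty$, $f\to\bar f$ uniformly on compact subsets of $\mathcal O$.
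\item[(F2)] For $c\ne0$, the function $c^T\bar f$ is analytic and not identically zero on each component of
$\mathcal O$. Hence it has finitely many zeros in each compact subset of $\mathcal O$.
\end{itemize}

\begin{theorem}\label{thm:fixed}
Given $0<\epsilon\le1$, $\Gamma$, $M$, $a$ and $b$, there is a constant $C$ with the following property. Let $V$ be
Gaussian and $n_{ev}\le r<n$, and let $\lambda_1,\dots,\lambda_r$ be $(\Gamma,m)$-regular. If
\[
 M\ell\ge(1+\epsilon)r,\qquad \ell\ge Cm,\qquad N\ge C,
\]
then, with probability at least $1-2\mathrm e^{-\ell/C}$, \eqref{eq:main} holds for all $k\ge1$.
\end{theorem}

\begin{proof}
Since $m\ge1$, the conditions on $N$ and $\ell$ in Proposition~\ref{prop:criterion} hold for large $C$. So it
suffices to find a basis that satisfies \eqref{eq:criterion}.

\emph{Step 1: few of the $f(\lambda_j)$ are near any hyperplane.} Put $w=(b-a)/(8\Gamma M)$. Remove from $[-1,1]$
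open intervals around $-1,a,b,1$ of total length $w$, and call the remaining compact set $E$. For a unit vector
$c$, cover the zeros of $c^T\bar f$ in $E$ by finitely many open intervals of total length at most $w$. This is
possible by (F2). On the rest of $E$ we have $|c^T\bar f|\ge3\tau_c$ for some $\tau_c\in(0,1]$. Hence
$|\tilde c^T\bar f|\ge2\tau_c$ there whenever $\|\tilde c-c\|<\tau_c/\sqrt M$.

Finitely many of these balls cover the unit sphere. Let $\tau$ be the least of the corresponding $\tau_c$. By (F1),
$\|f-\bar f\|\le\tau$ on $E$ when $C$ is large. Thus, for every unit vector $c$, the set
$\{t\in[-1,1]:|c^Tf(t)|<\tau\}$ is covered by at most $J$ intervals of total length at most $2w$. Here $\tau$ and
$J$ depend only on $\Gamma,M,a,b$. By regularity,
\begin{equation}\label{eq:anti}
 \#\{j\le r:|c^Tf(\lambda_j)|<\tau\}\le\frac r{4M}+Jm.
\end{equation}
If $r<4MJm$, then $r\le\ell/2$ for large $C$, and \eqref{eq:criterion} holds with $\Phi=\Psi$, $B_0=\sqrt M$ and
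$\eta=1/2$. We may therefore assume that the count in \eqref{eq:anti} is at most $r/(2M)$.

\emph{Step 2: a change of basis.} We use the variational construction of the Forster--Tyler normalization
\cite{Forster,Tyler}. For positive definite $Q$ with $\det Q=1$, let
\[
 \mathcal E(Q)=\frac1r\sum_{j\le r}\log\big(f(\lambda_j)^TQf(\lambda_j)\big).
\]
We have $\|Q\|\ge1$ and $\|Q^{-1}\|\le\|Q\|^{M-1}$. So each of the quadratic forms is at least $\|Q\|^{1-M}$. Apply
\eqref{eq:anti} to a dominant eigenvector of $Q$. It shows that all but at most $r/(2M)$ of the forms are at least
$\tau^2\|Q\|$. Hence
\[
 \mathcal E(Q)\ge\tfrac12\log\|Q\|+2\log\tau.
\]
As $\mathcal E(I)\le\log M$, the minimum of $\mathcal E$ is attained at some $Q$ with $\|Q\|\le M^2\tau^{-4}$.

Take $\Phi=Q^{1/2}\Psi$, so that $f_j=Q^{1/2}f(\lambda_j)$. For symmetric $H$ with zero trace, the derivative of
$\mathcal E(Q^{1/2}\mathrm e^{tH}Q^{1/2})$ vanishes at $t=0$. This means $\sum_{j\le r}f_j^THf_j/\|f_j\|^2=0$.
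Therefore
\[
 \sum_{j\le r}\frac{f_jf_j^T}{\|f_j\|^2}=\frac rM\,I,\qquad
 \frac rM\le\frac\ell{1+\epsilon}\le\Big(1-\frac\epsilon2\Big)\ell.
\]
So \eqref{eq:criterion} holds with $\eta=\epsilon/2$ and $B_0=\sqrt M\,(M\tau^{-2})^M$.
\end{proof}

\begin{remark}
For $r=n_{ev}$, the condition on $M\ell$ is optimal up to the factor $1+\epsilon$, because $\dim\Sk\le M\ell$. The
threshold $N\ge C$ does not depend on $n$, on $n_{ev}$ or on the gaps between the eigenvalues.
\end{remark}

\section{Optimality and the choice of the degree}\label{sec:opt}

\subsection{The order in \textit{d}}

The exponent $3k$ is attained generically, however large the oversampling is.

\begin{theorem}\label{thm:order}
Fix $a,b,M,\ell,k$, the eigenvectors and the desired eigenvalues, and let $n\ge n_{ev}+M\ell$. For almost every
choice of the other eigenvalues in $[-1,1]\setminus[a,b]$ and almost every $V$,
\[
 \liminf_{d\to\infty}N^{3k}\tan\angle(\Sk,x_i)>0,\qquad i=1,\dots,n_{ev}.
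\]
\end{theorem}

\begin{proof}
The ordering of the undesired eigenvalues plays no role here. Let $\bar Z$ have the rows
\[
 G_1(\arccos\lambda_j)^k\big(\bar f(\lambda_j)\otimes g_j\big)^T,\qquad j>n_{ev}.
\]
By (F2), $\bar f(t)$ lies in a given proper subspace of $\R^M$ for at most countably many $t$. Split $M\ell$ of the
indices $j>n_{ev}$ into $\ell$ groups of size $M$. By Fubini's theorem, for almost every choice of the eigenvalues
the vectors $\bar f(\lambda_j)$ in each group are linearly independent. The minor of $\bar Z$ on these $M\ell$ rows
is a polynomial in $V$. It is nonzero when $g_j=e_\mu$ for all $j$ in the $\mu$th group. So
$\sigma_{M\ell}(\bar Z)>0$ for almost every $V$.

Let $u$ be the vector in \eqref{eq:rep} for $\Phi=\Psi$ and $\|c\|=1$. Then $|x_i^Tu|\le\sqrt M\|V\|$. By
\eqref{eq:limit}, the component of $u$ orthogonal to $\Xev$ has norm at least
$N^{-3k}(\sigma_{M\ell}(\bar Z)-o(1))$, uniformly in $c$. This proves the claim.
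\end{proof}

\subsection{The dependence of \textit{d} on \textit{M}}

Under the other hypotheses of Theorem~\ref{thm:main}, the choice
\begin{equation}\label{eq:degree}
 d+2\ge\max\Big\{\frac{CM}L,\ \frac{14}{\Delta_{r+1}}\Big\}
\end{equation}
reduces the bound \eqref{eq:main} by a factor of at least $8$ in each pass. For the spectrum of the periodic second
difference matrix, both terms in \eqref{eq:degree} are of order $M/L$. We show that a single pass cannot succeed
there with a degree of smaller order.

\begin{theorem}\label{thm:degree}
Let $A=\diag(\cos(2\pi j/n))_{j=1}^n$, with the coordinate vectors as eigenvectors. Let $[a,b]\subset[-1/2,1/2]$,
$M\ge2$ and $\ell=\lceil5n_{ev}/M\rceil$, and let $V$ be Gaussian. There is an absolute constant $C$ such that the
following hold when $\ell\ge C\log^3(2M)$.
\begin{enumerate}
\item[(i)] If $N\ge CM/L$, then, with probability at least $1-2\mathrm e^{-\ell/C}$,
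\[
 \tan\angle(\Sk,\Xev)\le C\Big(\frac{CM}{NL}\Big)^{3k}\qquad\text{for all }k\ge1.
\]
\item[(ii)] For all $d$, $k$ and $i\le n_{ev}$, we have $\E\cos^2\angle(\Sk,x_i)\le C\,kdL/M$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\asymp$ for equality up to absolute constant factors. By enlarging $C$, we may assume that $n_{ev}/M$ is
large. The angles $\arccos\lambda_j$ are the multiples of $2\pi/n$ in $[0,\pi]$, and those in $(0,\pi)$ occur twice.
So an interval of angles of length $x$ contains at most $nx/\pi+2$ of them, and $|n_{ev}-nL/\pi|\le2$. In
particular, $\ell/n\asymp L/M$.

(i) On $[a,b]$ the function $\arccos$ is $(2/\sqrt3)$-Lipschitz, and $n/\pi\le(n_{ev}+2)/(b-a)$. Hence the desired
eigenvalues are $(2/\sqrt3,5)$-regular. Put $r=n_{ev}+\lfloor n_{ev}/M\rfloor$, which is less than $n$ because
$L\le\pi/3$. Since $M-1\ge M/2$ and $1.05\,(2\pi/\sqrt3+1)<5$, the first condition in \eqref{eq:hyp} holds with
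$\epsilon=0.05$. Counting the angles on both sides of $[\beta,\alpha]$ gives
\[
 \frac{\pi(j-4)}{2n}\le\Delta_{n_{ev}+j}\le\frac{2\pi j}n.
\]
Therefore $\Delta_{r+1}\asymp\ell/n\asymp L/M$ and $n_r=O(\ell)$. Now apply Theorem~\ref{thm:main}.

(ii) Let $\Omega=\diag(\mathrm e^{2\pi\mathrm ij/n})_{j=1}^n$, so that $A=(\Omega+\Omega^{-1})/2$. The columns of
$P^{k-1}S$ are polynomials in $A$ of degree at most $kd$ applied to columns of $V$. So $\Sk$ lies in the complex
subspace
\[
 \mathcal T(V)=\sum_{|\nu|\le kd}\mathcal R(\Omega^\nu V),\qquad \dim\mathcal T(V)\le(2kd+1)\ell.
\]
The cyclic shift $\Pi$ commutes with $\Omega$ up to a scalar, so $\mathcal T(\Pi V)=\Pi\mathcal T(V)$. Also, $\Pi V$
has the same law as $V$. Hence all the diagonal entries of the orthogonal projector onto $\mathcal T(V)$ have the
same expectation. Their sum is $\dim\mathcal T(V)$. It follows that
\[
 \E\cos^2\angle(\Sk,x_i)\le\frac{(2kd+1)\ell}n\le\frac{C\,kdL}M.\qedhere
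\]
\end{proof}

\begin{remark}
In this example one pass gives a small angle when $d$ is a large multiple of $M/L$, and fails when $d$ is a small
multiple of $M/L$. Part (ii) holds for any polynomial moments of degree $d$, so no other damping can lower this
order. By comparison, the sufficient degree derived in \cite[section 5]{JL} for uniformly distributed eigenvalues is
at least of order $(n_{ev}/(b-a))^{4/3}+M^2/(b-a)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that, whenever the exact moments deliver the desired eigenspace, the CJ--SS--RR subspaces approximate
all of it with error $O(d^{-3k})$, and that this order is generically exact. For regular spectra and sufficiently
large Gaussian blocks, a degree of order $M/L$ gives a bound whose prefactor is independent of the eigenvalue gaps.
For fixed $M$ and a fixed interval, the subspace dimension may be within a factor $1+\epsilon$ of the minimum.

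Our results have several limits. The constants in Theorems~\ref{thm:main} and \ref{thm:fixed} are not explicit and we
report no experiments, so \eqref{eq:degree} is a scaling law rather than a tuned rule. We do not know whether the
factor $\pi/2$ or the term $\log^3(2M)$ in \eqref{eq:hyp} is necessary. Like the theorem of \cite{JL}, our bounds
concern the subspaces in exact arithmetic. For the extraction of eigenpairs, see \cite{JL2}. For the loss of accuracy
of this restart in finite precision, and for stable alternatives, see \cite{JL3}.

\end{document}
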